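# GAUSS-NEWTON METHODS FOR SMOOTH ILL-POSED PROBLEMS WITHOUT A SMALL NONLINEARITY CONSTANT

Claude

*Autonomous unpublished manuscript*

#### Abstract

Under weak source conditions, error estimates for regularized Gauss-Newton methods for an equation $F(x)=y$ in Hilbert spaces usually require that $F$ differ from its linearization by a small relative error. We show that smoothness of $F$ can replace this requirement. It then suffices to bound the increments of $F$ from above by those of its derivative at the solution, with an arbitrarily large constant. For general source conditions of at most Hölder order $1/2$, we give a criterion for order optimality which is sharp up to an absolute factor. For analytic $F$ and a small source element, it admits logarithmic source conditions of order $p\ge1$, whereas for $p<1$ the solution need not be determined by the data.

We also consider analytic operators which satisfy the condition of Mahale and Nair (2009) with an arbitrary constant. Under a Hölder source condition of order at most $1/2$ with a small source element, the optimal rate at noise level $\delta$ is attained with $\log^*(1/\delta)+O(1)$ evaluations of the Fréchet derivative, where $\log^*$ is the iterated logarithm. If the constant exceeds $2$, no deterministic algorithm can improve this count by more than an additive constant in the worst case.

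## 1. Introduction

This paper is concerned with the stable solution of a nonlinear ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subset X\to Y$ acts between real Hilbert spaces. We are given an initial approximation $x_0$ of a solution $x^\dagger$, and data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{1.2}$$

Write $T:=F'(x^\dagger)$ and $|T|:=(T^*T)^{1/2}$. Convergence rates are obtained from source conditions

$$x_0-x^\dagger=\varphi(|T|)w,\qquad \|w\|\le\rho. \tag{1.3}$$

The usual choices are the Hölder-type function $\varphi(t)=t^{2\nu}$ and the logarithmic-type function $\varphi(t)=(p+\log(1/t))^{-p}$. Already for linear equations, the best order of accuracy that can be guaranteed under (1.3) is

$$E(\delta):=\rho\varphi(t_\delta),\qquad\text{where}\quad \rho\,t_\delta\varphi(t_\delta)=\delta \tag{1.4}$$

(cf. [19]).

Bakushinskii [1] introduced the iteratively regularized Gauss-Newton method for (1.1). In [3], Blaschke, Neubauer and Scherzer showed that Lipschitz continuity of $F'$ is enough for its analysis if $\nu\ge1/2$ and $\rho$ is small. For smaller $\nu$ they imposed structural conditions on $F$. Kaltenbacher [15] used such conditions for more general Newton-type methods, and Hohage [12] used them for logarithmic source conditions.

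In [18], Mahale and Nair proposed a simplified method in which both the iteration and the source condition involve only $F'(x_0)$. They proved order optimality under the assumption

$$F'(v)=R_u^vF'(u),\qquad\|I-R_u^v\|\le C_0, \tag{1.5}$$

for all $u,v$ in a ball, where $C_0$ is sufficiently small and in any case less than $1/2$. They pointed out that the validity of such conditions is unknown for many problems. Methods with a frozen derivative were studied further by Jin [13] and by George and Jidesh [8].

Two other hypotheses are common. One is the tangential cone condition [10],

$$\|F(v)-F(u)-F'(u)(v-u)\|\le\eta\|F(v)-F(u)\|, \tag{1.6}$$

which is used in [17] with $\eta<1/3$. The other is $F'(v)=F'(u)R$ with $R$ close to the identity; see [3, 14], and [16] for a recent variant. Conditions intermediate between (1.6) and a quadratic remainder bound go back to Hofmann and Scherzer [11].

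As far as we know, all error estimates for Gauss-Newton methods under weak source conditions assume in some such way that a linearization error is small relative to the linear term. We ask whether this smallness is needed. We shall see that for smooth operators it can be deduced, where the iteration needs it, from the bare upper bound

$$\|F(x)-F(x^\dagger)\|\le K_0\|T(x-x^\dagger)\|, \tag{1.7}$$

with any constant $K_0$.

The direction of (1.7) should be noted. The reverse inequality is a stability estimate for $F$, and estimates of that kind are known to give rates for Tikhonov regularization [4]. Inequality (1.7) says only that $F$ smooths at least as much as its linearization. Stability will be a conclusion. Stefanov and Uhlmann [23] also derive nonlinear stability from linear stability, by interpolating a quadratic remainder bound in scales of spaces. We use derivatives of all orders, and this is what allows source conditions far below $\nu=1/2$.

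**1.1. The method and the stopping rule.** Let $t_k:=2^{-k}$ and $\alpha_k:=t_k^2$. Omitting the superscript $\delta$ on the iterates, we consider

$$x_{k+1}=x_0-(A_k^*A_k+\alpha_kI)^{-1}A_k^*\big[F(x_k)-y^\delta-A_k(x_k-x_0)\big],\qquad A_k:=F'(z_k). \tag{1.8}$$

The choice $z_k=x_k$ gives the method of [1], and $z_k=x_0$ gives the method of [18] with the Tikhonov filter. We shall also use the intermediate choice

$$z_0:=x_0,\qquad z_k:=\begin{cases}z_{k-1}&\text{if }\Lambda(t_k)\|x_k-z_{k-1}\|\le10^{-3},\\ x_k&\text{otherwise},\end{cases} \tag{1.9}$$

with the function $\Lambda$ defined in (2.4). The stopping index $k_\delta$ is the first $k\ge1$ such that

$$\max\{\|F(x_k)-y^\delta\|,\|b_k\|\}\le20\delta,\qquad b_k:=F(x_{k-1})-y^\delta+A_{k-1}(x_k-x_{k-1}). \tag{1.10}$$

This is a variant of the rules in [15, 18]. Neither (1.9) nor (1.10) uses $\varphi$ or $\rho$.

**1.2. The results.** The function $\Lambda$ is computed from bounds for the derivatives of $F$ and from an upper bound such as (1.7). We consider source conditions of at most Hölder order $1/2$. Theorem 3.5 states that the Gauss-Newton method has error at most $32E(\delta)$ if

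$$\sup_{0<t\le1}\rho\varphi(t)\Lambda(t)\le10^{-5}. \tag{1.11}$$

Theorem 3.8 treats the smoothness classes which contain the analytic one. It states that if this supremum exceeds $\pi/2$, then the assumptions no longer determine $x^\dagger$. Under (1.7), and for small $\rho$, the criterion reads as follows.

| Regularity of $F$ | Source conditions admitted |
|---|---|
| $F^{(m)}$ Lipschitz continuous | Hölder, $\nu\ge1/(2m)$ |
| Gevrey class of order $\gamma$ | logarithmic, $p\ge\gamma$ |
| real analytic | logarithmic, $p\ge1$ |
| polynomial | all |

The ranges in the first three rows cannot be enlarged. Theorem 3.7 is a companion result, with an a priori stopping index. It applies when $F(x)-y=Tq(x)$ for some map $q$ with $\|q(x)\|\le K_0\|x-x^\dagger\|$, and it requires no further regularity of $q$.

In Section 4 we return to the aim of [18], which is to avoid derivatives. For analytic $F$ satisfying (1.5) with $C_0>2$, we determine up to an additive constant how many evaluations of $F'$ a deterministic order optimal method needs. The number is $\log^*(1/\delta)$ for Hölder source conditions, and $\log\log\log(1/\delta)/\log p$ for logarithmic ones of order $p>1$. The rule (1.9) attains both counts.

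## 2. Basic assumptions

We now list the hypotheses, beginning with the source function.

**Assumption 2.1.** The function $\varphi:[0,1]\to[0,\infty)$ is continuous and strictly increasing, $\varphi(0)=0$, and $\varphi(t)/t$ is nonincreasing. The data satisfy (1.2) with $0<\delta\le\rho\varphi(1)$.

This covers the Hölder-type functions with $0<\nu\le1/2$ and all the logarithmic-type functions. We write

$$\Theta(t):=t\varphi(t),\qquad |h|_t:=\big(\|Th\|^2+t^2\|h\|^2\big)^{1/2},\qquad W_t:=(TT^*+t^2I)^{-1/2}.$$

**Assumption 2.2.** The operator $F$ is Fréchet differentiable on $B:=\{x:\|x-x^\dagger\|<r\}$, and it is scaled so that $\|F'(x)\|\le1$ on $B$. Numbers $M_n\in[0,\infty]$, $n\ge1$, not all infinite, are given. Whenever $M_n<\infty$, the derivative $F^{(n)}$ exists on $B$ and has Lipschitz constant at most $M_n$.

The smoothness of $F$ enters only through the nonincreasing function

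$$\ell(a):=\min_{n\ge1}\max\{n/r,\ (M_n/a)^{1/n}\},\qquad0<a\le1. \tag{2.1}$$

If $M_m<\infty$, then $\ell(a)=O(a^{-1/m})$. If $F$ is a polynomial, then $\ell$ is bounded. If $F$ is real analytic near $x^\dagger$, then for small $r$ we may take $M_n=(Ln)^n$ with some $L\ge1/r$. In that case

$$L\log(\mathrm e/a)\le\ell(a)\le\mathrm eL\log(\mathrm e/a). \tag{2.2}$$

The lower bound follows from $na^{-1/n}\ge n+\log(1/a)$, and the upper bound from the choice $n=\lfloor\log(\mathrm e/a)\rfloor$. In the same way, the Gevrey bounds $M_n=(Ln^\gamma)^n$ give a function $\ell(a)$ of exact order $\log^\gamma(\mathrm e/a)$.

Since $\varphi(s)\le t^{-1}\varphi(t)(s^2+t^2)^{1/2}$, the source condition (1.3) implies

$$|\langle x_0-x^\dagger,h\rangle|\le\rho\,\frac{\varphi(t)}t\,|h|_t,\qquad h\in X,\quad0<t\le1. \tag{2.3}$$

Next we state the upper bounds which replace the usual nonlinearity conditions.

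**Assumption 2.3.** A nonincreasing function $K:(0,1]\to[1,\infty)$ is given, such that $tK(t)$ is nondecreasing and $K(1)=1$. One of the following holds for all $x\in B$ and $0<t\le1$:

(a) $\|F(x)-y\|\le K(t)\,|x-x^\dagger|_t$;

(b) $\|W_t(F(x)-y)\|\le K(t)\,\|x-x^\dagger\|$.

We define

$$\Lambda(t):=K(t)\,\ell(tK(t)). \tag{2.4}$$

This function is nonincreasing, and $\Lambda\ge1/r$.

Both (a) and (b) always hold with $K(t)=1/t$. Then (1.11) is the classical requirement that $\nu=1/2$ and $\rho$ be small. Inequality (1.7) with $K_0\ge1$ gives (a) with

$$K(t)=\min\{K_0,1/t\}. \tag{2.5}$$

In particular, (1.5) on $B$ gives (a) with $K_0=1+C_0$, and we use this $K$ whenever (1.5) is assumed. If $F(x)-y=Tq(x)$ with $\|q(x)\|\le K_0\|x-x^\dagger\|$, then (b) holds with (2.5).

Upper bounds with a loss are also covered. Suppose that $\|F(x^\dagger+h)-y\|\le K_0\|Th\|^\vartheta\|h\|^{1-\vartheta}$ with $0\le\vartheta\le1$. Then (a) holds with $K(t)=\min\{K_0t^{\vartheta-1},1/t\}$. If $M_m<\infty$, the criterion (1.11) then admits $2\nu\ge1-\vartheta+\vartheta/m$.

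As examples, we give two severely ill-posed problems with analytic operators. We ignore the scaling of $F$.

**Example 2.4.** Let $P$ be convolution with a Poisson kernel on the circle $\mathbb T$. The operator $F(f,c)=(Pf,(Pf)(\cdot-c))$ on $L^2(\mathbb T)\times\mathbb R$ produces two blurred images with an unknown displacement. We have

$$\|F'(f,c)(h,s)\|^2=\|Ph\|^2+\|Ph-s(Pf)'\|^2.$$

Near a nonconstant $f$, this is uniformly equivalent to $\|Ph\|^2+s^2$, so (1.5) holds with some $C_0$. Taking $h=\cos j\theta$, $s=0$ and two displacements which differ by $\pi/j$, we see that $C_0\ge\sqrt2$ on every ball.

**Example 2.5.** Let $X=H^2(\mathbb T)$, and let $Y$ be the complex space $\ell^2$ regarded as a real space. The operator

$$F(x)_j=\mathrm e^{-j}\int_0^{2\pi}\mathrm e^{-ij(\theta+x(\theta))}\,d\theta,\qquad j\ge1,$$

gives the damped moments of a uniform mass displaced by $x$. Let $x^\dagger\in C^3$ with $1+(x^\dagger)'>0$, and put $\chi_x=\mathrm{id}+x$ and $\psi_x=\chi_x^{-1}-\mathrm{id}$. A change of variable gives $F(x)=Q\psi_x$ and $T=QS$, where

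$$(Q\psi)_j=\mathrm e^{-j}\int_0^{2\pi}\mathrm e^{-ij\xi}\psi'(\xi)\,d\xi,\qquad Sh=-(h/\chi_{x^\dagger}')\circ\chi_{x^\dagger}^{-1}.$$

The operator $S$ is an isomorphism of $X$. From $\psi_x''=-(x''/(1+x')^3)\circ\chi_x^{-1}$ and the Lipschitz continuity of $(x^\dagger)''$, we get $\|\psi_x-\psi_{x^\dagger}\|\le C\|x-x^\dagger\|$ near $x^\dagger$. Hence (b) holds with (2.5).

The usual conditions fail here. Adding the constant $\pi/j$ to $x^\dagger$ reverses the sign of the $j$th component of $T$. Hence $F'(x^\dagger+\pi/j)=TR$ forces $\|I-R\|\ge2$. Further, let $x^\dagger=0$ and $h=j^{-3}(\cos j\theta+\cos(j+1)\theta)$. Then $\|h\|\to0$ and $\|Th\|=O(\mathrm e^{-j})$, while $F(h)_1$ is of exact order $j^{-6}$. Thus (1.5) fails near $0$ for every $C_0$, and (1.6) fails for every $\eta<1$.

## 3. Error analysis

Assumptions 2.1 and 2.2 are in force from now on. We write

$$e_k:=x_k-x^\dagger,\qquad\zeta_k:=F(x_k)-y^\delta-A_ke_k,\qquad\varepsilon:=1/40.$$

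We denote by $k_*$ the largest $k$ with $t_k\ge t_\delta$. Since $\Theta$ is increasing and $\Theta(t)/t^2$ is nonincreasing,

$$\Theta(t_k)\le4\Theta(t_{k+1}),\qquad\delta\le\rho\Theta(t_k)\ \ (k\le k_*),\qquad\rho\Theta(t_{k_*})\le4\delta. \tag{3.1}$$

We also note that $b_{k+1}=\zeta_k+A_ke_{k+1}$, and that (1.8) can be written in either of the forms

$$t_k^2(x_{k+1}-x_0)=-A_k^*b_{k+1},\qquad(A_k^*A_k+t_k^2I)e_{k+1}=t_k^2e_0-A_k^*\zeta_k. \tag{3.2}$$

**3.1. Background results.** We use two classical facts about polynomials. Both extend to vector-valued polynomials by duality.

First, if $P$ is a polynomial of degree at most $n$ in one real variable, then

$$|P^{(i)}(0)|\le(n/\lambda)^i\max_{|s|\le\lambda}|P(s)|. \tag{3.3}$$

This follows from V. A. Markov's theorem that the Chebyshev polynomials have extremal coefficients [21].

Second, by a theorem of Banach [2], a continuous homogeneous polynomial $P$ of degree $i$ on a Hilbert space has the same norm as its symmetric $i$-linear form. Hence

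$$\|P'(h)\|\le i\,\|h\|^{i-1}\sup_{\|u\|=1}\|P(u)\|. \tag{3.4}$$

The first lemma is an interpolation inequality of Landau-Kolmogorov type (cf. Gorny [9]).

**Lemma 3.1.** *Let $0<a\le1$ and $\ell=\ell(a)$, and let $n$ attain the minimum in (2.1). Suppose that $\Phi:(-r,r)\to Y$ and $\Phi_0,\dots,\Phi_{n-1}\in Y$ satisfy*

$$\|\Phi(s)\|\le a,\qquad\Big\|\Phi(s)-\sum_{i<n}s^i\Phi_i\Big\|\le M_n\frac{|s|^n}{n!}.$$

*Then $\|\Phi_i\|\le2a(\mathrm e\ell)^i/i!$ for $i<n$.*

*Proof.* By (2.1), we have $M_n\le a\ell^n$ and $\lambda:=n/(\mathrm e\ell)<r$. Since $n!\ge(n/\mathrm e)^n$, the remainder is at most $a$ for $|s|\le\lambda$. Hence $\sum s^i\Phi_i$ is bounded by $2a$ on $[-\lambda,\lambda]$, and (3.3) gives the result. ∎

The next proposition is the main tool of the paper. It converts an upper bound into an estimate of the linearization error.

**Proposition 3.2.** *Let $0<t\le1$, $g,h\in X$ and $x=x^\dagger+h$.*

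*(i) If Assumption 2.3(a) holds and $\mathrm e\Lambda(t)|h|_t\le t$, then*
$$\|(F'(x)-T)g\|\le27\,\Lambda(t)\,t^{-1}|h|_t\,|g|_t.$$

*(ii) If Assumption 2.3(b) holds and $\mathrm e\Lambda(t)\|h\|\le1$, then*
$$\|W_t(F'(x)-T)\|\le27\,\Lambda(t)\|h\|.$$

*(iii) If (1.5) holds on $B$ and $\mathrm e\Lambda(t)\|h\|\le1$, then*
$$\|(F'(x)-T)g\|\le13\,\Lambda(t)\|h\|\,|g|_t.$$

*Proof.* In each case $x\in B$, because $\Lambda\ge1/r$. Put $a=tK(t)\le1$, and let $\ell$ and $n$ be as in Lemma 3.1. Then $\ell\le\Lambda(t)$ and $a\ell=t\Lambda(t)$.

We prove (i) and (ii) together. In case (i), let

$$G(u)=F(x^\dagger+u)-y,\qquad\|u\|_*=|u|_t/t.$$

In case (ii), let

$$G(u)=tW_t(F(x^\dagger+u)-y),\qquad\|u\|_*=\|u\|.$$

In both cases $\|\cdot\|_*$ is a Hilbert norm which dominates $\|\cdot\|$, and $\|G(u)\|\le a\|u\|_*$ for $\|u\|_*<r$. We take operator norms with respect to $\|\cdot\|_*$.

Let $P_1,\dots,P_n$ be the homogeneous Taylor terms of $G$ at $0$. Since $\|tW_t\|\le1$, Taylor's formula gives in both cases

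$$\Big\|G(u)-\sum_{i=1}^nP_i(u)\Big\|\le\frac{M_n\|u\|_*^{n+1}}{(n+1)!},\qquad\Big\|G'(u)-\sum_{i=1}^nP_i'(u)\Big\|\le\frac{M_n\|u\|_*^n}{n!}.$$

For $\|u\|_*=1$, we apply Lemma 3.1 to $\Phi(s)=G(su)/s$, extended continuously to $s=0$. We obtain

$$\|P_{i+1}(u)\|\le2a(\mathrm e\ell)^i/i!,\qquad0\le i<n.$$

Let $\theta:=\mathrm e\ell\|h\|_*\le1$. Using (3.4) and $M_n\le a\ell^n$, we get

$$\|G'(h)-G'(0)\|\le2a\sum_{i\ge1}\frac{(i+1)\theta^i}{i!}+a\theta\le(4\mathrm e-1)a\theta\le27\,t\Lambda(t)\|h\|_*.$$

This is (i) in the first case and (ii) in the second.

For (iii) we may assume that $h\ne0$ and $|g|_t=t$, so that $\|g\|\le1$. Let $\Phi(s)=F'(x^\dagger+sh/\|h\|)g$. By (1.5) and Assumption 2.2,

$$\|\Phi(s)\|\le\min\{K_0\|Tg\|,\|g\|\}\le a.$$

Lemma 3.1 applies to the Taylor coefficients of $\Phi$. With $\theta:=\mathrm e\ell\|h\|\le1$, it gives

$$\|\Phi(\|h\|)-\Phi(0)\|\le2a\sum_{i\ge1}\frac{\theta^i}{i!}+a\theta\le(2\mathrm e-1)a\theta\le13\,t\Lambda(t)\|h\|.$$

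This proves (iii). ∎

To see the meaning of (i), let $F$ be analytic and satisfy (1.7), and let $Th\ne0$. Taking $t=\|Th\|/\|h\|$ and integrating, we obtain

$$\|F(x^\dagger+h)-y-Th\|\le27\,\mathrm eLK_0\,\|h\|\log\Big(\frac{\mathrm e\|h\|}{\|Th\|}\Big)\,\|Th\|,$$

whenever the factor in front of the last $\|Th\|$ is at most $1$. Thus (1.7) improves to a cone condition whose constant is proportional to $\|h\|$, apart from a logarithm.

We shall use (i) on the convex sets

$$S_t:=\{x\in X:|x-x^\dagger|_t\le44\rho\Theta(t)\}.$$

Suppose that Assumption 2.3(a) and (1.11) hold. Since $27\cdot44\cdot10^{-5}<\varepsilon$, Proposition 3.2(i) shows that $S_t\subset B$ and that, for $x\in S_t$ and $g\in X$,

$$\|(F'(x)-T)g\|\le\varepsilon|g|_t,\qquad\|F(x)-y-T(x-x^\dagger)\|\le\varepsilon|x-x^\dagger|_t. \tag{3.5}$$

The second inequality follows from the first by integration along the segment from $x^\dagger$ to $x$.

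**Lemma 3.3.** *Let Assumption 2.3(a) and (1.11) hold. Let $t_\delta\le t\le1$ and $x=x^\dagger+h\in S_t$. Suppose that $\|F(x)-y\|\le21\delta$ and*

$$\|h\|^2\le22\rho\,\frac{\varphi(s)}s\,|h|_s\qquad\text{for all }s\in[t_\delta,t]. \tag{3.6}$$

*Then $\|h\|\le32E(\delta)$.*

*Proof.* Let $h\ne0$ and $q:=\|Th\|/\|h\|$. We distinguish two cases.

Case 1: $q\le t_\delta$. Then $|h|_{t_\delta}\le\sqrt2\,t_\delta\|h\|$, and (3.6) gives $\|h\|\le22\sqrt2\,E(\delta)\le32E(\delta)$.

Case 2: $q>t_\delta$. Put $s=\min\{q,t\}$. We claim that $x\in S_s$. This is assumed if $s=t$. If $s=q$, then $|h|_s=\sqrt2\,s\|h\|$, so (3.6) gives $\|h\|\le22\sqrt2\,\rho\varphi(s)$ and hence $|h|_s\le44\rho\Theta(s)$.

Since $s\le q$, we have $|h|_s\le\sqrt2\|Th\|$. Therefore (3.5) yields

$$\|Th\|\le21\delta+\sqrt2\,\varepsilon\|Th\|,$$

so that $\|Th\|\le22\delta$ and $|h|_{t_\delta}\le22\sqrt2\,\delta$. Now (3.6) at $t_\delta$, together with $\delta=\rho\Theta(t_\delta)$, gives $\|h\|^2\le22^2\sqrt2\,E(\delta)^2$. ∎

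**Proposition 3.4.** *Let (2.3) and (1.11) hold. Suppose either that Assumption 2.3(a) holds and $z_k=x_k$, or that (1.5) holds on $B$ and $z_k$ is chosen by (1.9). Then the iterates $x_0,\dots,x_{k_*+1}$ are well defined and lie in $B$, and*

$$|e_k|_{t_k}\le12\rho\Theta(t_k),\qquad|e_{k+1}|_{t_k}\le3\rho\Theta(t_k),\qquad0\le k\le k_*. \tag{3.7}$$

*Moreover, $k_\delta\le k_*+1$ and $\|e_{k_\delta}\|\le32E(\delta)$.*

*Proof.* From (2.3) with $t=1$ and $h=e_0$, we get $\|e_0\|\le\sqrt2\rho\varphi(1)$. Hence $|e_0|_1\le2\rho\Theta(1)$.

Suppose that the first inequality in (3.7) holds for some $k\le k_*$. Write $t=t_k$ and $A=A_k$. Then $x_k\in S_t$, and we claim that

$$\|(A-T)g\|\le\varepsilon|g|_t,\qquad g\in X. \tag{3.8}$$

If $z_k=x_k$, this is (3.5). Otherwise, (1.9) and (1.11) give

$$\Lambda(t)\|z_k-x^\dagger\|\le10^{-3}+12\cdot10^{-5},$$

and (3.8) follows from Proposition 3.2(iii).

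From (3.1), (3.5) and (3.8), we have

$$\|\zeta_k\|\le\delta+2\varepsilon|e_k|_t\le1.6\,\rho\Theta(t). \tag{3.9}$$

Let $N:=(\|Ae_{k+1}\|^2+t^2\|e_{k+1}\|^2)^{1/2}$. By (3.8), $N\ge(1-\varepsilon)|e_{k+1}|_t$. Taking the inner product of the second equation in (3.2) with $e_{k+1}$ and using (2.3), we get

$$N^2\le\rho\Theta(t)|e_{k+1}|_t+\|\zeta_k\|N.$$

Hence

$$|e_{k+1}|_t\le(1-\varepsilon)^{-2}\,2.6\,\rho\Theta(t)\le3\rho\Theta(t).$$

By (3.1), this implies $|e_{k+1}|_{t_{k+1}}\le12\rho\Theta(t_{k+1})$. Thus (3.7) follows by induction.

For $k\le k_*$, the estimates (3.5) and (3.7)–(3.9) show that both $\|b_{k+1}\|$ and $\|F(x_{k+1})-y^\delta\|$ are at most

$$\big(1.6+3(1+\varepsilon)\big)\rho\Theta(t_k)\le5\rho\Theta(t_k).$$

For $k=k_*$ this is at most $20\delta$. Hence $k_\delta\le k_*+1$.

Finally, let $k=k_\delta-1$, $t=t_k$ and $h=e_{k_\delta}$. Then $t\ge t_\delta$, $x_{k_\delta}\in S_t$ and $\|F(x_{k_\delta})-y\|\le21\delta$. By the first equation in (3.2), together with (1.10) and (3.8),

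$$\|h\|^2=\langle e_0,h\rangle-t^{-2}\langle b_{k_\delta},A_kh\rangle\le\langle e_0,h\rangle+21\,\delta\,t^{-2}|h|_t.$$

For $s\in[t_\delta,t]$, we have $t^{-2}|h|_t\le s^{-2}|h|_s$ and $\delta\le\rho\Theta(s)$. Together with (2.3), this gives (3.6). Lemma 3.3 completes the proof. ∎

**3.2. Main theorems.** We can now state the error estimate for the iteratively regularized Gauss-Newton method.

**Theorem 3.5.** *Let Assumptions 2.1, 2.2 and 2.3(a) hold, together with (1.3) and (1.11). Then the iteration (1.8) with $z_k=x_k$ is stopped by (1.10) after at most $1+\log_2(\rho\varphi(1)/\delta)$ steps, and*

$$\|x_{k_\delta}-x^\dagger\|\le32\,E(\delta).$$

*Proof.* Since (1.3) implies (2.3), Proposition 3.4 applies. The bound on the number of steps follows from $t_{k_*}\ge t_\delta\ge\delta/(\rho\varphi(1))$. ∎

The same assumptions give a stability estimate which does not refer to any method.

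**Corollary 3.6.** *Under the assumptions of Theorem 3.5, every $x$ with $\|x-x_0\|\le\|x^\dagger-x_0\|$ and $\|F(x)-y\|\le21\delta$ satisfies $\|x-x^\dagger\|\le32E(\delta)$. In particular, $x^\dagger$ is the unique solution of (1.1) nearest to $x_0$.*

*Proof.* For $h=x-x^\dagger$, we have $\|h\|^2\le2\langle e_0,h\rangle$. Hence $x\in S_1$, and (2.3) gives (3.6) with $t=1$. Lemma 3.3 gives the estimate. Uniqueness follows by letting $\delta\to0$. ∎

Under Assumption 2.3(b), we replace the supremum in (1.11) by an integral. For bounded $K$, the effect is that the inequalities in the table of Section 1.2 become strict.

**Theorem 3.7.** *Let Assumptions 2.1, 2.2 and 2.3(b) hold, together with (1.3) and*

$$\rho\int_0^1\Lambda(t)\,d\varphi(t)\le10^{-5}. \tag{3.10}$$

*Then the iteration (1.8) with $z_k=x_k$ is well defined up to the index $k_*+1$, and*

$$\|x_{k_*+1}-x^\dagger\|\le6\,E(\delta).$$

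*Proof.* Since $\Lambda$ is nonincreasing, (3.10) implies (1.11). We show that, for $k\le k_*$,

$$\|e_k\|\le6\rho\varphi(t_k)\quad\Longrightarrow\quad\|e_{k+1}\|\le3\rho\varphi(t_k). \tag{3.11}$$

The theorem then follows by induction, because $\|e_0\|\le\rho\varphi(1)$, $\varphi(t_k)\le2\varphi(t_{k+1})$ and $t_{k_*+1}<t_\delta$.

Assume the left side of (3.11). Write $t=t_k$, $A=A_k$, $V=A-T$ and $H=A^*A+t^2I$. By Proposition 3.2(ii),

$$\|W_sV\|\le27\Lambda(s)\|e_k\|\le\varepsilon,\qquad t\le s\le1. \tag{3.12}$$

The same bound holds along the segment from $x^\dagger$ to $x_k$. Therefore

$$\|W_t\zeta_k\|\le\delta/t+2\varepsilon\|e_k\|.$$

By (3.12), we also have $AA^*+t^2I\ge(1-\varepsilon)^2(TT^*+t^2I)$. Hence, for $z\in Y$,

$$\|H^{-1}A^*z\|\le\|(AA^*+t^2I)^{-1/2}z\|\le(1-\varepsilon)^{-1}\|W_tz\|. \tag{3.13}$$

Put $\bar e=t^2(T^*T+t^2I)^{-1}e_0$ and $v=W_t^2Te_0$. Then $e_0=\bar e+T^*v$, $T\bar e=t^2v$ and $\|\bar e\|\le\rho\varphi(t)$. It follows that $H\bar e=A^*V\bar e+t^2V^*v+t^2e_0$. Subtracting this from (3.2), we obtain

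$$e_{k+1}=\bar e-H^{-1}A^*(\zeta_k+V\bar e)-t^2H^{-1}V^*v. \tag{3.14}$$

To estimate $V^*v$, we use (3.12) on all scales. Define $s_j$ by $\varphi(s_j)=2^{-j}\varphi(1)$. For $j\ge1$, let $w_j$ be the spectral component of $w$ for $|T|$ in $(s_j,s_{j-1}]$. Then

$$v=\sum_{j\ge1}v_j,\qquad v_j:=W_t^2T\varphi(|T|)w_j.$$

With $\tau_j=\max\{s_j,t\}$, the spectral theorem gives

$$\|W_{\tau_j}^{-1}v_j\|\le\rho\sup_{s_j<s\le s_{j-1}}\frac{s(s^2+\tau_j^2)^{1/2}}{s^2+t^2}\,\varphi(s)\le2\sqrt2\,\rho\varphi(s_j).$$

Moreover,

$$\Lambda(\tau_j)\varphi(s_j)\le\Lambda(s_j)\varphi(s_j)\le2\int_{s_{j+1}}^{s_j}\Lambda\,d\varphi.$$

Applying (3.12) with $s=\tau_j$ and summing over $j$, we get from (3.10)

$$\|V^*v\|\le108\sqrt2\cdot10^{-5}\|e_k\|\le\varepsilon\|e_k\|.$$

We insert these estimates in (3.14) and use $\delta/t\le\rho\varphi(t)$. This gives

$$\|e_{k+1}\|\le\Big(1+\frac{1+13\varepsilon}{1-\varepsilon}+6\varepsilon\Big)\rho\varphi(t)\le3\rho\varphi(t),$$

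which proves (3.11). ∎

**3.3. Sharpness of the criterion.** The error bound cannot be improved in order. Indeed, the scalar map $F(x)=t_\delta x$ satisfies all our assumptions, and for $x_0=0$ the datum $y^\delta=0$ is compatible with both solutions $\pm E(\delta)$. We now show that (1.11) cannot be improved either, except for the constant.

**Theorem 3.8.** *Let $\varphi$, $(M_n)$ and $K$ be as in Assumptions 2.1–2.3, with $M_n\ge(n/r)^n$ for all $n$. Suppose that $\rho\varphi(t)\Lambda(t)\ge\pi/2$ for some $t\in(0,1]$. Then there are $F$, $y$ and $x_0$ such that (1.1) has two distinct solutions, each of which satisfies (1.3) and Assumptions 2.2, 2.3(a) and 2.3(b). Hence no method recovers $x^\dagger$ for all problems satisfying these assumptions, even from exact data.*

*Proof.* Let $X=Y=\mathbb R$, $x_0=0$, $a=tK(t)$ and $m=\ell(a)$. Put

$$F(x)=\frac am\cos(mx),\qquad\xi=\frac1m\arcsin\frac1{K(t)}.$$

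Then $F(\xi)=F(-\xi)=:y$ and $|F'(\pm\xi)|=t$. Since $\xi\le\pi/(2\Lambda(t))\le\rho\varphi(t)$, both solutions satisfy (1.3).

The hypothesis on $M_n$ gives $m=\min_n(M_n/a)^{1/n}$. Hence $|F'|\le a\le1$ and $|F^{(n+1)}|\le am^n\le M_n$, which is Assumption 2.2.

Both parts of Assumption 2.3 follow from the inequality

$$a\le K(s)(t^2+s^2)^{1/2},\qquad0<s\le1.$$

It holds for $s\le t$ because $K(s)\ge K(t)$, and for $s\ge t$ because $sK(s)\ge a$. ∎

**Remark 3.9.** (a) Assuming uniqueness does not restore a uniform error bound under Assumption 2.3(a). For $0<\kappa<1$, the map $x\mapsto(\sqrt{1-\kappa^2}\,F(x),\kappa tx)$ is injective, and it satisfies (1.3) and Assumptions 2.2 and 2.3(a) at $\pm\xi$. Its values at these two points differ by only $2\kappa t\xi$.

(b) For logarithmic source conditions of order $p<1$, a single analytic operator serves for every $\rho>0$. On the real space $\ell^2$, with unit vectors $u_j$, let

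$$F(x)=\big(j^{-1}\mathrm e^{-j}\mathrm e^{ijx_j}\big)_{j\ge1}.$$

Then $|F'(x)|=\operatorname{diag}(\mathrm e^{-j})$ for all $x$. Thus (1.5) holds with $C_0=2$ and (1.7) holds with $K_0=1$, and we may take $M_n=n^n$. The points $\pm(\pi/j)u_j$ have the same image. For $x_0=0$, their source elements have norm $\pi(p+j)^p/j$, which tends to $0$ if $p<1$.

## 4. The number of derivative evaluations

We now work in the setting of [18], with the source condition at $x_0$, but with no restriction on the size of $C_0$.

**Assumption 4.1.** Assumption 2.2 holds with $M_n=(Ln)^n$, where $L\ge1/r$, and (1.5) holds on $B$. Further, $x_0\in B$ and

$$x_0-x^\dagger=\varphi(|F'(x_0)|)w,\qquad\|w\|\le\rho_0:=\rho/(1+C_0).$$

Here $\varphi$ is of Hölder type with $0<\nu\le1/2$, or of logarithmic type with $p>1$, and $\rho$ satisfies (1.11).

By (2.2), the last requirement holds for all sufficiently small $\rho$.

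With an arbitrary constant, (1.5) is almost a qualitative condition. Suppose that the range of $F'(x)^*$ is the same for all $x$ in an open set $U$, and fix $z\in U$. By Douglas' lemma [7], the relatively closed sets

$$\{x\in U:\ m^{-1}\|F'(z)h\|\le\|F'(x)h\|\le m\|F'(z)h\|\ \text{ for all }h\},\qquad m\in\mathbb N,$$

cover $U$. By Baire's theorem, (1.5) therefore holds, with some $C_0$, near each point of a dense open subset of $U$.

Let $\log^*s$ be the number of times the logarithm must be applied to $s$ to obtain a value at most $1$. For small $\delta$, put

$$J(\delta):=\begin{cases}\log^*(1/\delta)&\text{in the Hölder case},\\ \log\log\log(1/\delta)/\log p&\text{in the logarithmic case}.\end{cases}$$

In this section, $c$, $C$ and the $O(1)$ terms depend only on $r,L,C_0,\varphi$ and $\rho$, unless otherwise stated.

**Theorem 4.2.** *Let Assumption 4.1 hold. Then the method (1.8)–(1.10) satisfies*

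$$\|x_{k_\delta}-x^\dagger\|\le32\,E(\delta).$$

*As $\delta\to0$, it uses $O(\log(1/\delta))$ values of $F$ and at most $J(\delta)+O(1)$ values of $F'$.*

*Proof.* The source condition gives (2.3) with $F'(x_0)$ and $\rho_0$ in place of $T$ and $\rho$. Since $\|F'(x_0)h\|\le(1+C_0)\|Th\|$, it gives (2.3) itself. Proposition 3.4 now yields the error bound and $k_\delta\le k_*+1=O(\log(1/\delta))$.

Let $0=k_1<k_2<\dots<k_J\le k_*$ be the steps at which a derivative is computed. For $j<J$, the test in (1.9) fails at step $k_{j+1}$. By (3.7),

$$10^{-3}<\Lambda(t_{k_{j+1}})\,\|x_{k_{j+1}}-x_{k_j}\|\le24\rho\,\varphi(t_{k_j})\,\Lambda(t_{k_{j+1}}).$$

Put $a_j=k_j+1$, so that $j\le a_j\le k_*+1$. By (2.2), $\Lambda(t_k)\le C(k+1)$. Hence

$$a_{j+1}\ge c/\varphi(2^{1-a_j}).$$

In the Hölder case, the numbers $\beta_j=(\nu\log2)\,a_j$ satisfy $\beta_{j+1}\ge c\,\mathrm e^{2\beta_j}$. Since $a_j\ge j$, we have $\beta_{j+1}\ge\mathrm e^{\beta_j}$ from a fixed index on. Therefore $J\le\log^*(1/\delta)+O(1)$.

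In the logarithmic case, $a_{j+1}\ge c\,a_j^p$. The numbers $\beta_j=c^{1/(p-1)}a_j$ satisfy $\beta_{j+1}\ge\beta_j^p$, and they exceed $\mathrm e$ from a fixed index $j_0$ on. If $J\ge j_0$, it follows that

$$p^{J-j_0}\le\log\beta_J\le\log\log(1/\delta)+C.$$

This is the required bound. ∎

For the lower bound, take $X=\ell^2$ and $Y=\ell^2\oplus\ell^2$. A *deterministic algorithm* receives $x_0$, $\delta$, $y^\delta$ and the constants in Assumption 4.1. It learns about $F$ only through queries at adaptively chosen points. A value query returns $F(x)$. A derivative query returns $F(x)$ and the whole operator $F'(x)$. The total number of queries is bounded by a finite number $N$, which may depend on $\delta$ in any way. No other restriction is placed on the computation.

The proof uses the resisting oracle technique of Nemirovskii and Yudin [20], with a chain of hidden directions as in [5]. The reuse of derivatives goes back to Shamanskii [22]. Its cost in optimization and for nonlinear systems is studied in [6, 24, 25].

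**Theorem 4.3.** *Fix the constants in Assumption 4.1, with $C_0>2$, and let $C_1>0$. Suppose that a deterministic algorithm makes at most $J$ derivative queries and has error at most $C_1E(\delta)$ for every problem satisfying Assumption 4.1 and (1.2). Then, as $\delta\to0$,*

$$J\ge J(\delta)-O(1).$$

*The $O(1)$ term may depend on $C_1$, but not on $N$.*

*Proof.* We divide the proof into four steps.

*Step 1: The operators.* Starting from a number $m_1\ge1$, define

$$\sigma_j=\mathrm e^{-2m_j/L},\qquad c_j=\frac{\rho_0}{2j}\,\varphi(\sigma_j),\qquad m_{j+1}=\frac\pi{2c_j}. \tag{4.1}$$

For the functions $\varphi$ in Assumption 4.1, we have $m\varphi(\mathrm e^{-2m/L})\to0$ as $m\to\infty$. Hence we can fix $m_1$ so large that $m_{j+1}\ge2m_j$ for all $j$, and

$$\sum_{j\ge1}(2rm_j+1)\,\mathrm e^{-m_j/L}\le\kappa:=\min\{1/2,\ C_0-2\}. \tag{4.2}$$

Let $d=J+1$. Choose mutually orthogonal coordinate subspaces $X_1,\dots,X_d$ of $X$, each of dimension $N+2$. Let $D$ be a compact diagonal operator with positive entries such that $D=\sigma_jI$ on $X_j$ and $\|D\|=\sigma_1$. We identify $X$ with the first summand of $Y$, and denote by $f_j$ the unit vectors of the second summand.

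For unit vectors $v_j\in X_j$, to be chosen later, put

$$\xi_j=\langle x,v_j\rangle,\qquad\theta_1=\pi/2,\qquad\theta_j=m_j\xi_{j-1}\quad(j\ge2).$$

We define

$$F(x)=Dx+\sum_{j=1}^d\sigma_j\xi_j\big[(\cos\theta_j-1)v_j+(\sin\theta_j)f_j\big], \tag{4.3}$$

and take $x_0=0$ and $x^\dagger=\sum_{j\le d}c_jv_j$. At $x^\dagger$, all the angles $\theta_j$ equal $\pi/2$. Hence the data

$$y^\delta:=y=\sum_{j\le d}\sigma_jc_jf_j$$

do not depend on the vectors $v_j$.

*Step 2: Verification of Assumption 4.1.* Identify the plane spanned by $v_j$ and $f_j$ with $\mathbb C$. The component of $F$ in this plane is $\sigma_j\xi_j\mathrm e^{i\theta_j}$, and the remaining part of $F$ is linear. Therefore

$$\|F'(x)h\|^2=\|Dh\|^2+\sum_{j=2}^d\big(\sigma_jm_j\xi_j\langle h,v_{j-1}\rangle\big)^2. \tag{4.4}$$

In particular $|F'(0)|=D$. The source condition holds with $w=-\sum_j\rho_0v_j/(2j)$. By (1.11), we have $\|x^\dagger\|<r$, so $x_0\in B$ and $|\xi_j|\le2r$ on $B$.

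By (4.2) and $m_j\ge2m_{j-1}$,

$$2rm_j\sigma_j/\sigma_{j-1}\le2rm_j\mathrm e^{-m_j/L}\le\kappa.$$

Thus (4.4) gives $\|Dh\|\le\|F'(x)h\|\le(1+\kappa)\|Dh\|$ on $B$. Since $\sigma_1\le1/2$, we have $\|F'(x)\|\le1$. For $u,v\in B$, we also get

$$\|(F'(v)-F'(u))h\|\le(2+\kappa)\|F'(u)h\|\le C_0\|F'(u)h\|.$$

This gives (1.5): define $R_u^v-I$ on the range of $F'(u)$ by $F'(u)h\mapsto(F'(v)-F'(u))h$, and extend it by continuity and by zero on the orthogonal complement.

Finally, for $n\ge1$, the derivative of order $n+1$ of $\sigma_j\xi_j\mathrm e^{i\theta_j}$ has norm at most

$$\sigma_j\big(2rm_j^{n+1}+(n+1)m_j^n\big)\le(2rm_j+1)\,\mathrm e^{-m_j/L}(Ln)^n$$

on $B$. Here we used $m^n\mathrm e^{-m/L}\le(Ln/\mathrm e)^n$ and $n+1\le\mathrm e^n$. Summing over $j$ and using (4.2), we obtain Assumption 2.2 with $M_n=(Ln)^n$.

*Step 3: Choice of the vectors $v_j$.* Suppose that $x$ is orthogonal to $v_k,\dots,v_d$. Then the terms with $j\ge k$ in (4.3) vanish at $x$. Each term with $j>k$ is a product of two vanishing factors, so its derivative vanishes as well. Hence $F(x)$ is determined by $v_1,\dots,v_{k-1}$, and $F'(x)$ is determined by $v_1,\dots,v_k$.

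We now run the algorithm. Suppose that $k-1$ derivative queries have been answered and that $v_1,\dots,v_{k-1}$ have been fixed. We answer each value query as if its point were orthogonal to $v_k,\dots,v_d$. At the next derivative query, we choose $v_k\in X_k$ orthogonal to all points queried so far, including the present one, and answer in the same way. When the algorithm returns $\hat x$, we choose each remaining $v_j\in X_j$ orthogonal to all query points and to $\hat x$. These choices are possible because $\dim X_j=N+2$.

By the preceding observation, every answer is correct for the resulting operator $F$. Since $d=J+1$, the vector $v_d$ is among those chosen last. Therefore

$$\|\hat x-x^\dagger\|\ge c_d=\frac{\pi}{2m_{J+2}},$$

and the hypothesis on the algorithm gives

$$m_{J+2}\ge\frac{\pi}{2C_1E(\delta)}. \tag{4.5}$$

*Step 4: Growth of $m_j$.* In the Hölder case, (4.1) and $j\le m_j$ give $m_{j+1}\le\mathrm e^{Cm_j}$. The numbers $\beta_j=2Cm_j$ then satisfy

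$$\beta_{j+1}\le2C\mathrm e^{\beta_j/2}\le\mathrm e^{\beta_j}.$$

Hence $\log^*m_j\le j+O(1)$. Since $E(\delta)$ is a constant multiple of $\delta^{2\nu/(2\nu+1)}$, (4.5) gives $J\ge\log^*(1/\delta)-O(1)$.

In the logarithmic case, (4.1) gives $\log m_{j+1}\le p\log m_j+\log(Cj)$. As $p>1$, it follows that $\log m_j\le Cp^j$. Since $E(\delta)\le C(\log(1/\delta))^{-p}$, (4.5) gives $p^J\ge c\log\log(1/\delta)$ for small $\delta$. This completes the proof. ∎

## 5. Concluding remarks

We have shown that, for smooth operators, the small constant in the usual nonlinearity conditions can be exchanged for a modest source condition. The rate of exchange is the function $\Lambda$, and Theorems 3.5 and 3.8 determine it up to an absolute factor. For analytic operators which satisfy (1.5) with $C_0>2$, no bounded number of derivatives gives the optimal rate by a deterministic method. Under Hölder source conditions, however, the number needed grows only like $\log^*(1/\delta)$, so almost all of the saving sought in [18] is retained.

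The results have several restrictions. They are local, since $\rho$ must be small, and the numerical constants have not been optimized. Unlike [18], we have treated only the Tikhonov filter and source conditions up to Hölder order $1/2$. Theorem 3.7 uses an a priori stopping index and leaves endpoint cases such as $p=1$ open. Theorem 4.3 does not cover randomized algorithms. Finally, Assumption 2.3 with a bounded function $K$ remains a condition on the problem and has to be checked in each application.
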